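# The Lift-and-Project Rank of the Clique Polytope of a Random Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas, Ceria, Cornuéjols and Pataki showed that lift-and-project with stable set multipliers produces the clique polytope of a graph $G$ in $\chi(G)$ steps. We determine how many rounds are needed in the random graph $G(n,p)$, for fixed $0<p<1$, when every round uses all stable sets. Starting from any formulation by stable set inequalities, the answer is $(c+o(1))\chi(G)$ with high probability. The factor $c=c(n,p)$ is explicit and has no limit: it oscillates between $(1-\sqrt p)/(2-\sqrt p)$ and $1-\sqrt p$. If only stable sets of size at most $s\le\alpha(G)$ are used, the answer is $(c+o(1))n/s$. The case $s=1$ gives the linear Lovász–Schrijver rank and the Sherali–Adams rank. For $p=1/2$, both oscillate between about $0.227n$ and $0.293n$. Away from a few transition points, we also find the exponent of the worst-case integrality gap at the intermediate rounds.

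## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices, with clique number $\omega(G)$, stability number $\alpha(G)$ and chromatic number $\chi(G)$. Its *clique polytope* $C(G)$ has as vertices the incidence vectors of the cliques, including the empty one. We write $x(S)=\sum_{i\in S}x_i$. A *starting relaxation* of $C(G)$ is a polytope

$$K=\{x\in\mathbb R^n_+ : x(F)\le 1 \text{ for } F\in\mathcal F\},$$

where $\mathcal F$ is a family of stable sets covering every vertex and every pair of nonadjacent vertices. Examples are the formulation by nonedges and the formulation by all stable sets.

Balas, Ceria, Cornuéjols and Pataki [3] tighten $K$ by multiplying its inequalities with $1-x(S)$ and $x_i$, $i\in S$, for a stable set $S$. One such step imposes integrality on all of $S$, so $\chi(G)$ steps give $C(G)$. They remark that this is of order $n/\log n$ in a random graph. They also define a stronger procedure that multiplies with many stable sets at once. We ask how much of the chromatic number is still needed if every round uses every stable set.

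For fixed $0<p<1$, define

$$n_k=\frac ke\,p^{-k/2},\qquad \kappa=\max\{k:n_k\le n\},\qquad \beta=\frac{n_\kappa}{n},\qquad c=\max\{1-\beta,\ (1-\sqrt p)\beta\}.$$

Up to $o(n)$, the number $cn$ is the length of the longest interval into which the points $n_1,n_2,\dots$ cut $[0,n]$. We prove that $G=G(n,p)$ needs $(c+o(1))\chi(G)$ rounds with probability $1-o(1)$ (*whp* for short). With stable sets of size at most $s\le\alpha(G)$, it needs $(c+o(1))n/s$ rounds.

For $s=1$ the procedures are those of Balas, Ceria and Cornuéjols [2], Lovász and Schrijver [12], and Sherali and Adams [13]. Starting from the formulation by nonedges, Lovász and Schrijver bound the rank of their operator $N$ between $n/\omega(G)-2$ and $n-\omega(G)-1$. See Lipták and Tunçel [11] for further work on these ranks. For the random graph the two bounds differ by a factor of order $\log n$, and we know of no published result that determines the order of magnitude. The semidefinite operator behaves quite differently: Feige and Krauthgamer [7] showed that it needs $\Theta(\log n)$ rounds on $G(n,1/2)$. A single round with all stable set multipliers was studied by Giandomenico, Letchford, Rossi and Smriglio [8].

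In Section 2 we define three procedures, isolate two properties that they share, and state the results.

In Section 3 we estimate how many vertices are needed to meet all $k$-cliques in any induced subgraph of $G(n,p)$. We then show that, outside a small set of vertices, the nearly optimal cliques for any nonnegative weights are maximum cardinality cliques of one induced subgraph.

Section 4 proves the lower bounds, and Section 5 proves the matching upper bounds. Section 6 collects some consequences.

## 2 Rounds of lift-and-project

### 2.1 Three procedures

Let $s\ge1$ be an integer, and let $\mathcal S$ be the family of nonempty stable sets of size at most $s$. The *multipliers* are the functions $x_i$ for $i\in V$ and $1-x(S)$ for $S\in\mathcal S$. The first two procedures take as input a polytope $P$ with $C(G)\subseteq P\subseteq K$.

**Procedure A**

1. *For each $S\in\mathcal S$, multiply the inequalities of $P$ with $1-x(S)$ and with $x_i$, $i\in S$.*
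2. *Replace $x_i^2$ by $x_i$ and $x_ix_j$ by a new variable $y_{ij}=y_{ji}$. Let $R_S(P)$ be the projection of this system onto the $x$-space.*
3. *Return $\bigcap_{S\in\mathcal S}R_S(P)$.*

**Procedure B**

1. *Multiply the inequalities of $P$ with all multipliers.*
2. *Linearize as above, using one common set of variables $y_{ij}$, and return the projection.*

**Procedure C** (level $t$)

1. *Multiply the inequalities of $K$ with all products of at most $t$ multipliers.*
2. *Reduce by $x_i^2=x_i$, replace each nonlinear monomial by a new variable, and return the projection.*

Procedure A is the closure under Procedure 2 of [3], and Procedure B is Procedure 3 of [3] applied to $\mathcal S$. For $s=1$ they are the operators $N_0$ and $N$ of [12], and Procedure C is the hierarchy of [13].

We write $K_t$ for the result of $t$ rounds of A, or of $t$ rounds of B, or of level $t$ of C, starting from $K_0=K$. In each case $K_t$ contains $C(G)$. Our arguments use only the next two lemmas, so they cover all three cases.

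**Lemma 2.1** *Let $x\in K_{t+1}$ and $S\in\mathcal S$. Then*

$$x=\sum_{v\in S}x_v\,x^v+(1-x(S))\,x^0, \tag{1}$$

*where $x^v,x^0\in K_t$, $x^v_v=1$ and $x^0(S)=0$. Terms with coefficient zero are omitted.*

**Proof:** By [3, Theorem 2.6], $R_S(P)$ is the convex hull of the points of $P$ that are integral on $S$. This gives (1) for Procedure A. It also gives (1) for Procedure B, whose system contains the one defining $R_S(P)$.

For Procedure C, view a lift of $x$ as a linear functional $\Lambda$ on multilinear polynomials, with $\Lambda(1)=1$ and $\Lambda(x_i)$ equal to the $i$th coordinate of the point. The constraints give $\Lambda(x_ux_v)=0$ for every nonedge $uv$, and $0\le\Lambda(fx_i)\le\Lambda(f)$ for every multiplier $f$. If $\Lambda(f)>0$, then $\Lambda(f\,\cdot)/\Lambda(f)$ is feasible at level $t$. Apply this to $x_v$, $v\in S$, and $1-x(S)$, whose sum is $1$. □

**Lemma 2.2** *Let $wx\le b$ be valid for $K_t$. On $\{0,1\}^n$, the function $b-wx$ is a nonnegative combination of products, each consisting of at most $t$ multipliers and at most one slack of an inequality of $K$.*

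**Proof:** By Farkas' lemma, $b-wx$ is a nonnegative combination of the constant $1$ and the slacks of the linearized inequalities. At a 0–1 point, substitute for each new variable the monomial that it replaced. This proves the lemma for Procedure C. For A and B it gives products of a multiplier and a slack of $K_{t-1}$, and we use induction. □

### 2.2 The results

For $w\ge0$, let $\omega(w)$ be the maximum weight of a clique. The worst-case relative gap of $K_t$ is

$$g_t=\max\{wx-1 : x\in K_t,\ w\ge0,\ \omega(w)=1\}.$$

Since $C(G)$ is down-monotone, $g_t=0$ exactly when $K_t=C(G)$. The *rank* is the least such $t$. Throughout, we put

$$y=ts/n.$$

In the following statements $0<p<1$ is fixed and $G=G(n,p)$. They hold whp, simultaneously for all starting relaxations, all $1\le s\le\alpha(G)$, and all three procedures.

**Theorem 2.3** *The rank is $(c+o(1))\,n/s$. In particular, when all stable sets are used, it is $(c+o(1))\chi(G)$.*

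**Theorem 2.4** *Fix $\zeta>0$. Uniformly in $t$,*

$$g_t=\begin{cases}(1-y)^{\kappa}\,n^{o(1)} & \text{if } \zeta\le y\le 1-\beta-\zeta,\\[2pt] (1-y/\beta)^{\kappa}\,n^{o(1)} & \text{if } 1-\beta+\zeta\le y\le(1-\sqrt p)\beta-\zeta.\end{cases}$$

*Moreover, $g_t>1/n$ whenever $y\le c-\zeta$.*

Either range may be empty for a given $n$. Since $\kappa\sim2\log_{1/p}n$, the gap decreases as a power of $n$ whose exponent stays above $-1$, and then drops to zero near $y=c$.

## 3 Cliques in induced subgraphs

From now on $G=G(n,p)$ and $n$ is large. If $|k-\kappa|$ is bounded and $m=\Theta(n)$, then $k\sim2\log_{1/p}n$ and $p^{-k/2}=n^{1+o(1)}$. Stirling's formula gives

$$\binom mk p^{\binom k2}=\Big(\frac m{n_k}\Big)^k n^{1+o(1)}. \tag{2}$$

Thus $n_k$ is the number of vertices on which about $n$ cliques of size $k$ are expected. Since $n/n_{\kappa+3}\le p$, equation (2) shows that $\omega(G)\le\kappa+2$ whp.

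Put

$$u_k=\min\{1,n_{k+1}/n\},\qquad c_k=(u_k-n_k/n)^+.$$

Then $c_\kappa=1-\beta$ and $c_{\kappa-1}=(1-\sqrt p)\beta+o(1)$. For $k>\kappa$ we have $c_k=0$. For $k<\kappa$ we have $c_k\le c_{\kappa-1}$, by convexity of $n_k$. Hence $\max_kc_k=c+o(1)$.

### 3.1 Meeting all cliques of a given size

Let $\tau_k(U)$ be the least number of vertices that meet every $k$-clique contained in $U$. Meeting all maximum cliques is the subject of a question of Bollobás, Erdős and Tuza; see Alon [1]. The largest vertex set of $G(n,1/2)$ without a $k$-clique was studied by Bohman, Michelen and Mubayi [4] for fixed or slowly growing $k$. Here we need $k$ close to $\omega(G)$, and estimates that hold for all $U$ at once.

Fix constants $\gamma\in(0,1)$ and $h$. Take disjoint *blocks* $B_1,\dots,B_L\subseteq V$, each of size at least $\gamma n$. Take a *type* $(k_1,\dots,k_L)$ of nonnegative integers whose sum $k$ satisfies $|k-\kappa|\le h$. The corresponding *box* is the family of $k$-sets with exactly $k_i$ vertices in $B_i$ for each $i$. For a family $\mathcal A$ of $k$-sets, put $\mu(\mathcal A)=|\mathcal A|p^{\binom k2}$.

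**Lemma 3.1** *Fix $\gamma$, $h$ and $\epsilon,\eta\in(0,1)$. The following hold whp.*

*(a) Every box $\mathcal A$ with $\mu(\mathcal A)\ge n^{1+\eta}$ contains at least $\mu(\mathcal A)/2$ cliques.*

*(b) Whenever $\mathcal A$ is a union of boxes with the same blocks and the same $k$, and $\mu(\mathcal A)\le n^{1-\eta}$, some set of at most $\epsilon n$ vertices meets all cliques in $\mathcal A$.*

**Proof:** There are $e^{O(n)}$ systems of blocks and only polylogarithmically many types. So each part concerns $e^{O(n)}$ families.

We begin with the usual overlap estimates, as in Bollobás and Erdős [6]. Let $\mathcal A$ be a box and $\mu=\mu(\mathcal A)$. Let $\pi_i$ be the probability that two independent uniform members of $\mathcal A$ share exactly $i$ vertices, and put $f_i=\pi_ip^{-\binom i2}$. The expected number of ordered pairs of cliques in $\mathcal A$ sharing $i$ vertices is $\mu^2f_i$.

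A given $i$-set lies in a uniform member with probability at most $(k/\gamma n)^i$. Therefore

$$f_i\le\Big(\frac{k^2p^{-(i-1)/2}}{\gamma n}\Big)^i\le n^{-i/3}\qquad(2\le i\le k/2). \tag{3}$$

For $i>k/2$, use $\pi_i\le(kn)^{k-i}/|\mathcal A|$ and $\binom k2-\binom i2\ge(k-i)(3k-1)/4$ to get

$$f_i\le\frac{(kn\,p^{(3k-1)/4})^{k-i}}{\mu}\le\frac{n^{-(k-i)/3}}{\mu}. \tag{4}$$

(a) For $2\le i\le5$, the middle term of (3) is at most $n^{-2+o(1)}$. Hence

$$\sum_{i=2}^k f_i\le n^{-2+o(1)}+2/\mu\le n^{-1-\eta/2}.$$

By Janson's inequality [9, Theorem 2.14], the probability of having fewer than $\mu/2$ cliques is at most $\exp(-1/(8\sum_{i=2}^k f_i))$. A union bound proves (a).

(b) By (2), there is a fixed positive integer $M$ with $\binom nkp^{\binom k2}\le n^M$ whenever $|k-\kappa|\le h$. Put $q=6M+3$. Apply (3) and (4) to the box of all $k$-sets. The expected number of pairs of $k$-cliques sharing between $q$ and $k-q$ vertices is at most $k/n$. So whp

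$$\text{two $k$-cliques that share at least $q$ vertices share more than $k-q$.} \tag{5}$$

Let $m=\lceil\rho n/\ln n\rceil$, where the constant $\rho$ is chosen below. Let $\Delta$ be a fixed integer with $mk/\Delta\le\epsilon n/2$. Call a family of $k$-sets *sparse* if any two members share fewer than $q$ vertices and no vertex lies in more than $\Delta$ members. We claim that whp no family $\mathcal A$ as in (b) contains a sparse family of $m$ cliques.

Choose the members one at a time. Let $H$ be the graph of pairs covered by the earlier members. It has at most $mk^2$ edges. The next member $Q$ multiplies the probability that all members are cliques by $p^{\binom k2-|E(H[Q])|}$. Sparseness implies that $H[Q]$ has maximum degree at most $\Delta q$. So if its matching number is $\nu$, it has at most $2\Delta q\nu$ edges.

We sum this factor over the possible sets $Q$. Those with $\nu\le M$ contribute at most $p^{-2\Delta qM}\mu(\mathcal A)=O(n^{1-\eta})$. At most $(mk^2)^\nu(k/n)^{2\nu}\binom nk$ sets of size $k$ contain a matching of $\nu$ edges of $H$. So those with $\nu>M$ contribute at most

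$$n^M\sum_{\nu>M}\Big(\frac{mk^4p^{-2\Delta q}}{n^2}\Big)^\nu=o(1).$$

The expected number of sparse families of $m$ cliques in $\mathcal A$ is therefore at most

$$\frac{(O(n^{1-\eta}))^m}{m!}\le n^{-\eta m/2}\le e^{-\rho\eta n/2}.$$

For $\rho$ large enough, a union bound proves the claim.

Now take a maximal sparse family of cliques in $\mathcal A$. It has fewer than $m$ members. Select all vertices that lie in $\Delta$ members, together with $q$ vertices from each member. This selects at most $mk/\Delta+qm\le\epsilon n$ vertices. By maximality, each clique in $\mathcal A$ contains a vertex of the first kind or shares at least $q$ vertices with a member. In the second case, (5) shows that it contains one of the $q$ vertices selected from that member. □

**Corollary 3.2** *Fix $\epsilon>0$. Whp, for all $U\subseteq V$ and all $k\ge1$:*

*(a) if $|U|\ge n_k+\epsilon n$, then $U$ contains a $k$-clique;*

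*(b) $\tau_k(U)\le(|U|-n_k)^++\epsilon n$.*

**Proof:** Choose a fixed integer $h\ge2$ with $n_{\kappa-h}\le\epsilon n/2$.

In (a) we have $k\le\kappa$. Put $k'=\max\{k,\kappa-h\}$. Then $|U|\ge(1+\epsilon/2)n_{k'}$. By (2), Lemma 3.1(a) applies to the box of $k'$-subsets of $U$, with $\eta$ depending only on $\epsilon$ and $p$.

In (b), take all of $U$ if $k<\kappa-h$, and take no vertices if $k>\kappa+2$. Otherwise remove $\lceil(|U|-n_k)^++\epsilon n/4\rceil$ vertices from $U$, or all of them if there are fewer. If at most $\epsilon n/2$ vertices remain, remove these too. If more remain, their number is at most $n_k-\epsilon n/4$, and $n_k=O(n)$. By (2) and Lemma 3.1(b), another $\epsilon n/2$ vertices meet all remaining $k$-cliques. □

### 3.2 Nearly optimal cliques

Put $\delta=(\ln n)^{-3}$. Given weights $w$, call a clique $Q$ *heavy* if $w(Q)\ge1-\delta$. The next theorem is what allows us to treat all facets of $C(G)$ without knowing them.

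**Theorem 3.3** *Fix $\epsilon\in(0,1)$. There is a constant $h$ such that the following holds whp. For every $w\ge0$ with $\omega(w)=1$, there are a set $J$ of at most $\epsilon n$ vertices and a nonempty set $U\subseteq V$ such that*

*(a) $w_v\le1/(\kappa-h)$ for all $v\notin J$;*

*(b) every heavy clique disjoint from $J$ is a maximum cardinality clique of $G[U]$.*

**Proof:** Let $L=\lceil4/\epsilon\rceil$ and $m=\lfloor n/(L+1)\rfloor$. List the vertices by nonincreasing weight, and cut the list into consecutive blocks $B_0,\dots,B_L$ of size $m$. Put $B_0$ and the at most $L$ leftover vertices into $J$.

Let $a$ be the least weight in $B_0$. By Corollary 3.2(a), $B_0$ contains a clique of size $\kappa-h$, for a fixed integer $h\ge2$ depending only on $\epsilon$ and $p$. So $a\le1/(\kappa-h)$, which proves (a). A heavy clique $Q$ disjoint from $B_0$ satisfies $1-\delta\le a|Q|$. Since $\delta\kappa<1$, it follows that $\kappa-h\le|Q|\le\kappa+2$.

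For $i\ge1$, choose $B_i'\subseteq B_i$ of size $\lfloor(1-\epsilon/4)m\rfloor$, and add $B_i\setminus B_i'$ to $J$. Fix a small $\eta>0$ with $(1-\epsilon/4)^{\kappa-h}\le n^{-4\eta}$. Call a type *poor* if its box on $B_1',\dots,B_L'$ has $\mu\le n^{1-2\eta}$.

For each of the $h+3$ possible sizes $k$, the union of the poor boxes has $\mu\le n^{1-\eta}$. Lemma 3.1(b), with $\epsilon/(4h+12)$ in place of $\epsilon$, gives at most $\epsilon n/4$ vertices that meet all cliques in these unions. Add them to $J$. Now $|J|\le3\epsilon n/4+2L\le\epsilon n$.

If no heavy clique avoids $J$, any nonempty $U$ will do. Otherwise let $Q$ be such a clique, of size $k$ and type $(k_1,\dots,k_L)$. This type is not poor, so its box on the full blocks $B_1,\dots,B_L$ has $\mu\ge n^{1+2\eta}$.

Take $v\in Q$, say $v\in B_j$. Form a new type on $B_0,\dots,B_{L-1}$ by assigning $v$ to $B_0$ and every other vertex of $Q$ to the block preceding its own. If $j=1$, the size of the box is unchanged. If $j>1$, it is multiplied by

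$$\frac{k_j}{m-k_j+1}\cdot\frac{m-k_1}{k_1+1}\ge\frac1{2k}.$$

By Lemma 3.1(a), the new box contains a clique $Q'$. The order of the blocks gives

$$1\ge w(Q')\ge w(Q)-w_v+a,$$

so $w_v\ge a-\delta$. Thus $Q$ is contained in $U=\{v\notin B_0:w_v\ge a-\delta\}$, a set that does not depend on $Q$.

Finally, a clique of size $k+1$ in $U$ would have weight at least

$$(k+1)(a-\delta)\ge 1+a-(k+2)\delta>1,$$

because $ka\ge1-\delta$ and $k=O(\ln n)$. This is impossible, and (b) follows. □

### 3.3 Colorings and common neighborhoods

Let $\Gamma(A)$ be the set of common neighbors of $A$, with $\Gamma(\emptyset)=V$.

**Lemma 3.4** *Fix $\epsilon\in(0,1)$, and let $D$ be the least integer with $2p^D\le\epsilon$. The following hold whp.*

*(a) For all $s\le\alpha(G)$, every $J\subseteq V$ has a partition into at most $(|J|+\epsilon n)/s$ members of $\mathcal S$.*

*(b) $|\Gamma(A)|\le\epsilon n$ whenever $|A|=D$.*

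*(c) For every $U\subseteq V$ there is a set $X$ of at most $\epsilon n$ vertices such that*

$$|U\cap\Gamma(A)|\le p^{|A|}|U|+\epsilon n \tag{6}$$

*for all $A\subseteq V\setminus X$ with $1\le|A|\le D$.*

**Proof:** We use the result behind Bollobás' theorem $\chi(G)\sim n/\alpha(G)$ (see [5] and [9, Chapter 7]). Whp $\alpha(G)\sim2\log_{1/(1-p)}n$, and every set of at least $n/\ln^2n$ vertices contains a stable set of size $(1-o(1))\alpha(G)$. Remove members of $\mathcal S$ of size $(1-o(1))s$ from $J$ until fewer than $n/\ln^2n=o(n/s)$ vertices remain. Cover these by singletons. This proves (a).

Part (b) follows from Hoeffding's inequality and a union bound.

For (c), fix $U$ and $j=\lceil\ln n\rceil$ disjoint nonempty sets $A_1,\dots,A_j$ of size at most $D$. The numbers of common neighbors of the $A_i$ in $U\setminus\bigcup_lA_l$ are independent binomial variables. If $A_i$ violates (6), its variable exceeds its mean by at least $\epsilon n/2$. So all $j$ sets violate (6) with probability at most $e^{-j\epsilon^2n/2}$. There are at most $2^n(n+1)^{Dj}$ choices, so whp this never happens. Let $X$ be the union of a maximal family of disjoint sets that violate (6). Then $|X|\le Dj\le\epsilon n$. □

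## 4 Lower bounds

The first statement holds in every graph. It reads the certificate of Lemma 2.2 as a probability distribution. The same view of nonnegative combinations of literal products is used in query complexity [10].

**Proposition 4.1** *Let $wx\le b$ be valid for $K_t$, with $b>0$. There is a random set $J$ of at most $st+\alpha(G)$ vertices such that, for every clique $Q$,*

$$\Pr[J\cap Q=\emptyset]\le1-w(Q)/b.$$

**Proof:** Every product in Lemma 2.2 is nonnegative at the incidence vector of $Q$. A product with no factor $x_i$ has the form $\prod_j(1-x(S_j))$, where the $S_j$ are stable and their union has at most $st+\alpha(G)$ vertices. It equals $1$ if $Q$ misses this union, and $0$ otherwise. Taking $Q=\emptyset$ shows that the coefficients of these products sum to $b$. Choose one of them with probability proportional to its coefficient, and let $J$ be its union. □

In particular, $J$ must meet every clique that satisfies the inequality with equality.

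**Theorem 4.2** *Fix $\zeta>0$. Whp, for $k\in\{\kappa-1,\kappa\}$ and all $t$ with $y\le c_k-\zeta$,*

$$g_t\ge(1-y/u_k)^\kappa\,n^{-o(1)}>1/n.$$

**Proof:** Fix $\epsilon\in(0,\zeta/4)$, and let $U_0$ consist of the first $\lfloor u_kn\rfloor$ vertices. By (2) and Markov's inequality, whp $U_0$ contains at most $(u_kn/n_k)^kn^{1+o(1)}$ cliques of size $k$.

Since $|U_0|\le n_{k+1}$, Corollary 3.2(b) lets us delete at most $\epsilon n$ vertices of $U_0$ to obtain a set $U$ with no $(k+1)$-clique. Then $x(U)\le(1+g_t)k$ is valid for $K_t$. The random set $J$ of Proposition 4.1 misses each $k$-clique of $U$ with probability at most $g_t$.

On the other hand, every outcome of $J$ satisfies

$$|U\setminus J|\ge(u_k-y-2\epsilon)n\ge n_k+\epsilon n.$$

By (2) and Lemma 3.1(a), the set $U\setminus J$ contains at least $((u_k-y-2\epsilon)n/n_k)^kn^{1-o(1)}$ cliques of size $k$. Taking the expectation over $J$ gives

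$$g_t\ge\Big(\frac{u_k-y-2\epsilon}{u_k}\Big)^kn^{-o(1)}.$$

We have $1-y/u_k\ge n_k/n_{k+1}+\zeta=\sqrt p+\zeta-o(1)$. Hence the right side is at least $(1-y/u_k)^\kappa n^{-O(\epsilon)}$, and $\epsilon$ is arbitrary. The final inequality in the theorem follows from $p^{\kappa/2}=n^{-1+o(1)}$. □

Since $u_\kappa=1$ and $u_{\kappa-1}=\beta$, this proves all the lower bounds in Theorems 2.3 and 2.4.

## 5 Upper bounds

Fix a small $\epsilon>0$, and assume that $G$ has the properties proved in Section 3. The rest of the argument is deterministic. Let $D$ be as in Lemma 3.4, and put

$$\theta=\lceil\epsilon n/s\rceil,\qquad t_0=3(D+1)\theta,\qquad t_1=t_0+5D\theta.$$

These numbers are $O(D\epsilon)\,n/s$, and $D\epsilon\to0$ as $\epsilon\to0$.

We use two operations. First, let $x\in K_t$ and $J\subseteq V$. Apply (1) to the classes of the partition in Lemma 3.4(a), one after another, each time keeping the point with the largest value of $wx$. We call this *fixing* $J$. It makes $x$ integral on $J$, preserves the coordinates that were already integral, and does not decrease $wx$. It costs at most $|J|/s+\theta$ levels, meaning that $t$ decreases by at most this amount.

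Second, if $x\in K$ and $x_v=1$, then $x$ vanishes on the nonneighbors of $v$. If $w'$ is the restriction of $w$ to $\Gamma(\{v\})$, extended by zero, then

$$wx=w_v+w'x,\qquad w_v+\omega(w')\le\omega(w). \tag{7}$$

### 5.1 A small gap after few rounds

**Lemma 5.1** *There is $\eta=\eta(\epsilon,p)>0$ such that $g_{t_0}\le n^{-\eta}$.*

**Proof:** Put $\ell=\lfloor\kappa/2\rfloor$ and $\xi=1/(e^{\epsilon\ell/2}-1)$. We prove the following for $j=0,\dots,D$:

*If $w\ge0$ vanishes outside $\Gamma(A)$, where $|A|=D-j$, then $wx\le(1+j\xi)\,\omega(w)$ on $K_{3(j+1)\theta}$.*

The case $j=D$ gives the lemma. For $j=0$, fix $\Gamma(A)$, which costs at most $2\theta$ levels.

Let $j\ge1$. Scale so that $\omega(w)=1$, and put $\lambda=1+(j-1)\xi$. By (7) and induction,

$$wx\le\lambda\quad\text{if } x\in K_{3j\theta}\text{ and } x_v=1\text{ for some } v\in\Gamma(A). \tag{8}$$

Suppose that $x\in K_{3(j+1)\theta}$ and $wx>\lambda$. The set $\{v:w_v>1/\ell\}$ contains no $\ell$-clique, and $n_\ell=o(n)$. By Corollary 3.2(a), used with $\epsilon/2$, it has at most $\epsilon n$ vertices. Fix it, at a cost of at most $2\theta$ levels. By (8), the new point $x$ vanishes on this set.

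Write $wx=\lambda+z$, where $z>0$. Then $x(\Gamma(A))\ge\ell(1+z)$. Partition $\Gamma(A)$ into at most $2n/s$ members of $\mathcal S$. Some class $S$ has $x(S)\ge\sigma(1+z)$, where $\sigma=\ell s/(2n)$. Apply (1) to $S$. By (8), the point $x^0$ occurs, and $z'=wx^0-\lambda$ is positive and satisfies $z\le(1-\sigma(1+z))z'$. Equivalently,

$$1+\frac1{z'}\le(1-\sigma)\Big(1+\frac1z\Big).$$

Continue from $x^0$, for $\theta$ steps in all. We obtain $1\le e^{-\sigma\theta}(1+1/z)$. Since $\sigma\theta\ge\epsilon\ell/2$, this gives $z\le\xi$. □

### 5.2 Reducing the weights

Let $w\ge0$, let $W,U\subseteq V$ with $U\neq\emptyset$, and put $k=\omega(G[U])$. With $h$ as in Theorem 3.3, call $(w,W,U)$ *reduced* if the following conditions hold.

1. The vector $w$ vanishes outside $W$, $\omega(w)\le1$, and $w_v\le1/(\kappa-h)$ for all $v$.
2. Every heavy clique contained in $W$ is a $k$-clique contained in $U$.
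3. Inequality (6) holds for all $A\subseteq W$ with $1\le|A|\le D$.

**Lemma 5.2** *If $t\ge t_1+3D\theta$ and $g_t>0$, there are a reduced triple $(w,W,U)$ and a point $x\in K_{t-3D\theta}$ with $wx\ge1+g_t$.*

**Proof:** We maintain a set $A$, weights $w\ge0$ that vanish outside $\Gamma(A)$ and have $\omega(w)=1$, and a point $x$ with $wx\ge1+g_t$. Initially $A=\emptyset$ and $x\in K_t$.

Take $J$ and $U$ from Theorem 3.3, and then $X$ from Lemma 3.4(c). Fix $(J\cup X)\cap\Gamma(A)$, at a cost of at most $3\theta$ levels. If $x$ vanishes on this set, put $W=V\setminus(J\cup X)$ and set $w$ to zero outside $W$. This leaves $wx$ unchanged and gives a reduced triple.

Otherwise $x_v=1$ for some $v\in\Gamma(A)$. By (7),

$$w'x\ge\omega(w')+g_t\ge(1+g_t)\,\omega(w'),$$

and $w'\ne0$. Add $v$ to $A$, replace $w$ by $w'/\omega(w')$, and repeat.

The set $A$ cannot reach size $D$. If it did, fixing $\Gamma(A)$ would cost at most $2\theta$ further levels and produce a clique of weight greater than $1$. So the process ends within $D$ iterations. □

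### 5.3 Closing the gap

The next proof follows the deletion and contraction scheme of Lovász and Schrijver [12]. The point is that, after one variable is set to $1$, a small set meets all remaining heavy cliques. Only the branch on which every variable is set to $0$ can be long.

**Lemma 5.3** *Let $(w,W,U)$ be reduced, and let $k=\omega(G[U])$.*

*(a) If $x\in K_{t_1}$ and $x_v=1$ for some $v\in W$, then $wx\le1$.*

*(b) If $j\ge\tau_k(U)/s+\theta$, then $wx\le1$ on $K_{t_1+j}$.*

*(c) Put $m=\lfloor|U|/s\rfloor+\theta$. If $j\ge0$, $x\in K_{t_1+j}$ and $wx>1$, then $j<m$ and*

$$wx-1\le\Big(1-\frac j{m+1}\Big)^{(1-\epsilon)\kappa}.$$

**Proof:** (a) For $d=D,\dots,1$, we show that $wx\le1$ whenever $x\in K_{t_0+5(D-d+1)\theta}$ equals $1$ on a set $A\subseteq W$ of size $d$. Such a set $A$ is a clique. For $d=D$, fixing $\Gamma(A)$ makes $x$ integral, and the assertion follows.

Let $d<D$. We claim that some $J_A\subseteq W\cap\Gamma(A)$ with $|J_A|\le4\epsilon n$ meets every heavy clique $Q$ with $A\subseteq Q\subseteq W$. We may assume that such a clique exists. Conditions 1 and 2 then give $\kappa-h\le k\le\kappa+2$. Each set $Q\setminus A$ is a $(k-d)$-clique in $U\cap\Gamma(A)$.

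As $U$ has no $(k+1)$-clique, $|U|\le n_{k+1}+\epsilon n$. Since $d\ge1$,

$$p^dn_{k+1}=\frac{k+1}{k-d}\,p^{(d-1)/2}\,n_{k-d}\le n_{k-d}+\epsilon n.$$

Thus (6) gives $|U\cap\Gamma(A)|\le n_{k-d}+3\epsilon n$, and Corollary 3.2(b) proves the claim.

Fix $J_A$, at a cost of at most $5\theta$ levels. If some coordinate in $J_A$ equals $1$, apply the induction hypothesis. Otherwise let $w'$ be the restriction of $w$ to $(W\cap\Gamma(A))\setminus J_A$. The choice of $J_A$ gives $w(A)+\omega(w')<1-\delta$. By Lemma 5.1,

$$wx=w(A)+w'x\le(1+n^{-\eta})(1-\delta)\le1. \tag{9}$$

(b) Fix a set of at most $\tau_k(U)$ vertices of $W$ that meets all heavy cliques contained in $W$. The resulting point lies in $K_{t_1}$. If one of the fixed coordinates equals $1$, use (a). Otherwise use (9) with $A=\emptyset$.

(c) We first show that

$$x(U\cap W)\ge(1-\epsilon)\kappa\quad\text{whenever } x\in K_{t_0}\text{ and } wx>1. \tag{10}$$

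Increase every weight in $W\setminus U$ by $\delta/\omega(G)$. By condition 2, all cliques still have weight at most $1$. Applying Lemma 5.1 to the new weights gives

$$x(W\setminus U)\le\omega(G)\,n^{-\eta}/\delta=o(1).$$

Condition 1 gives $x(W)\ge\kappa-h$, and (10) follows.

Partition $U\cap W$ into at most $m$ members of $\mathcal S$. Starting from the given point, repeat the following step $j$ times: apply (1) to the class $S$ with the largest value of $x(S)$, and keep $x^0$. Let $z_i$ be the value of $wx-1$ after $i$ steps. By (a), the point $x^0$ always occurs, and $0<z_i\le(1-x(S))z_{i+1}$.

After $i$ steps, $x$ is nonzero on at most $m-i$ classes. So (10) shows that $j<m$, and that the next class chosen has $x(S)\ge(1-\epsilon)\kappa/(m-i)$. Also $z_j\le1$, by Lemma 5.1. Therefore

$$z_0\le\exp\Big(-(1-\epsilon)\kappa\sum_{i=0}^{j-1}\frac1{m-i}\Big)\le\Big(\frac{m+1-j}{m+1}\Big)^{(1-\epsilon)\kappa}.\qquad\square$$

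**Proof of Theorems 2.3 and 2.4:** Only the upper bounds remain. Suppose that $g_t>0$, and put $j=t-t_1-3D\theta$. Then $js/n=y-O(D\epsilon)$. Here and below, the implied constants depend only on $p$. For $\epsilon$ small enough we may assume $j\ge0$, since otherwise $y=O(D\epsilon)$.

Lemma 5.2 gives a reduced triple $(w,W,U)$ and a point $x\in K_{t_1+j}$ with $wx\ge1+g_t$. Let $k=\omega(G[U])$. By Corollary 3.2,

$$|U|\le(u_k+\epsilon)n,\qquad \tau_k(U)\le(c_k+2\epsilon)n.$$

By Lemma 5.3(b), $j<\tau_k(U)/s+\theta$. Hence

$$y\le c_k+O(D\epsilon). \tag{11}$$

Since $c_k\le c+o(1)$ and $D\epsilon$ can be made arbitrarily small, the rank is at most $(c+o(1))n/s$. The statement for $s=\alpha(G)$ follows from $\chi(G)\sim n/\alpha(G)$. This proves Theorem 2.3.

For Theorem 2.4, put $u=1$ in the first range and $u=\beta$ in the second. Take $\epsilon$ small in terms of $\zeta$. In the second range, (11) forces $k<\kappa$. So in both ranges $|U|\le(u+\epsilon)n$. Lemma 5.3(c) now gives

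$$g_t\le\big(1-y/u+O(D\epsilon)\big)^{(1-\epsilon)\kappa}\le(1-y/u)^\kappa\,n^{O(D\epsilon)},$$

where we used $1-y/u\ge\sqrt p-o(1)$. Letting $\epsilon\to0$ completes the proof. □

## 6 Concluding observations

As $n$ grows, the limit points of $\beta$ fill the interval $[\sqrt p,1]$. The factor $c$ is largest at the two ends of this interval and smallest at $\beta=1/(2-\sqrt p)$. Table 1 lists its extreme limit points.

| Edge probability $p$ | $\liminf c=\dfrac{1-\sqrt p}{2-\sqrt p}$ | $\limsup c=1-\sqrt p$ |
|---|---|---|
| 0.10 | 0.406 | 0.684 |
| 0.25 | 0.333 | 0.500 |
| 0.50 | 0.227 | 0.293 |
| 0.70 | 0.140 | 0.163 |
| 0.90 | 0.049 | 0.051 |

Table 1: The asymptotic rank as a fraction of $n/s$

If only one stable set is used in each step, the bound $\chi(G)$ of [3] is asymptotically exact. Indeed, a set of $\epsilon n$ vertices contains $\Omega(n^2)$ five-element sets that pairwise share at most one vertex. By a union bound, whp every such set contains an induced 5-cycle. The point equal to $1/2$ on this cycle and $0$ elsewhere lies in $K\setminus C(G)$, and it survives every step whose stable set misses the cycle. So the chosen sets must cover $(1-o(1))n$ vertices.

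Using all stable sets in each round reduces the count by the factor $c$. Sharing the lifted variables, as in Procedures B and C, gives no further gain to first order. Neither does replacing the formulation by nonedges with the formulation by all stable sets.

Most of the rounds are spent on very small violations. By Lemma 5.1, $o(n/s)$ rounds already bring the maximum of $x(V)$ down to $\omega(G)+o(1)$. Up to $o(n/s)$ rounds, the last inequalities to be obtained include one of the simple form $x(U)\le\omega(G[U])$, where $U$ is nearly as large as its clique number allows.

All our results are asymptotic and assume that $p$ is fixed. It would be interesting to know how the rank behaves when $p$ tends to $0$ or $1$ with $n$.
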